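# Writing Without Reset: The Exact Thermodynamic Cost of Block Classification under a Rate Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

What is the least dissipation at which one memory can repeatedly classify fresh data to a given accuracy? We determine this cost in the limit of long blocks, for every task with finite alphabets, finite loss, and independent, identically distributed samples. The memory has $\rho$ bits per sample, a cycle lasts a time $\tau$, and bits flip one at a time at rates at most $\Lambda$. Within this cap, the rates may depend arbitrarily on the data block and on the other bits. No reset is supplied, and no further kinetic budget is imposed.

At risk $\epsilon$, the minimum entropy production per sample is $\rho\,C(R(\epsilon)/\rho)$, and the minimum heat exceeds it by $R(\epsilon)$. Here $R$ is the indirect rate–distortion function, and $C$ is an explicit one-bit cost that depends only on $\Lambda\tau$.

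Two results give this formula. First, we prove a sharp many-body inequality: from any initial distribution and at any driving speed, lowering the entropy of $N$ such bits by $Nr$ produces entropy at least $NC(r)$. Second, Metropolis dynamics toward a covering code asymptotically attains the bound while overwriting an arbitrary memory state.

Interactions lower the entropy production by an unbounded factor as $\rho$ grows. For an informative experiment with a uniform binary target, and enough memory to reach the Bayes error, the target-information threshold predicts the cost at every accuracy if and only if all observations have the same posterior confidence. The costs of data acquisition, control, and decoding are excluded.

## 1. Introduction

What does accurate classification cost when the device must run at finite speed and then be used again? Rate–distortion theory specifies how much information has to be stored, and Landauer's principle prices that information for infinitely slow operation. At finite speed there is a further cost, which depends on how the information is encoded and how the memory moves.

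Wu [1] studied this question for one binary decision written into one freshly reset bit. Under a mobility budget and a sufficiently large rate cap, the accuracy constraint was shown to cost strictly more than its necessary information threshold. That analysis gives bounds on the finite-cap optimum and treats the reset as free. It also excludes the block codes for which rate–distortion theory is exact.

Allowing block codes turns the question into a many-body control problem. The controller may correlate exponentially many configurations, and a lower bound must cover all of them. Collective control is known to reduce dissipation substantially in other kinetic models [2].

We solve this problem for a cyclically operated memory whose bits flip individually under a common rate cap. The optimal entropy production and heat per sample are

$$
\Sigma^*(\epsilon)=\rho\,C\!\left(\frac{R(\epsilon)}{\rho}\right),
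\qquad
Q^*(\epsilon)=R(\epsilon)+\rho\,C\!\left(\frac{R(\epsilon)}{\rho}\right)
\tag{1}
$$

(Theorem 6). The function $C(r)$ is the least entropy production with which one bit can lose $r$ nats of entropy when its initial distribution may be chosen freely. We compute it in parametric form. The formula holds for every $\Lambda\tau>0$ and includes the cost of disposing of the previous record.

The main step is the lower bound. We show that interactions never help to lower entropy when the initial distribution is free (Theorem 4). The proof follows the entropy of a random subset of the bits, whose density varies in time according to the optimal one-bit trajectory.

A cyclic memory cannot choose its initial distribution, since it inherits the last record. Interactions remove this handicap. A covering code places every memory state within the optimal starting distance of a codeword for the new message (Theorem 5).

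Section 2 discusses earlier work, and Section 3 defines the model. Sections 4–7 prove (1). Section 8 decides when the gap between accuracy and information survives block coding, and Section 9 shows that interactions are necessary.

## 2. Related work and attribution

**Finite-time writing and erasure.** Optimal driving and erasure of one two-state system with bounded fermionic rates are treated in [3, 4]. Finite-time Landauer bounds for one logical bit appear in [5, 6]. Discrete optimal transport gives the cost under a mobility budget [7], and underlies the measurement bounds of [8] and the classification bounds of [1]. Our one-bit calculation is an optimal-control problem of the same kind as [3, 4]. The new statement is that its value bounds every interacting system of bits.

**Many-body dissipation.** Shiraishi, Saito, and Tasaki [9] bound heat currents by the square root of entropy production, with an extensive prefactor. In our model, such an instantaneous estimate gives a quadratic bound that captures only the small-$r$ behavior of $C$. Rolandi, Abiuso, and Perarnau-Llobet [2] obtain sublinear dissipation for slow driving with one global relaxation time. They ask what happens far from equilibrium and under other models of thermalization. Theorem 4 answers this for entropy reduction by capped single-bit flips. Joint erasure of several bits in continuous state spaces is studied in [10].

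**Entropies of random subsets.** Averages of subset entropies go back to Han [11]. Their derivative in the sampling probability is the identity behind the area theorem of coding theory [12], and Samorodnitsky [13] used them to bound entropy under noise. We borrow this derivative identity. To our knowledge, its use with a time-dependent sampling probability to prove optimality of a thermodynamic protocol is new.

**Coding for occupied memories.** Representing a message by many codewords, so that one lies near the current state, is the idea of Gelfand–Pinsker coding [14] and write-efficient memories [15]. Rates given by a difference of two binary entropies are familiar from information embedding [16]. Resolving a short list with a small tag is also standard [17]. We add bounded-rate dynamics for these codes and show that their heat is optimal.

**Statistical input.** We use the classical coding theorems for noisy sources [18, 19] and for the information bottleneck [20, 21]. They are stated where needed.

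## 3. Statistical and physical problem setup

Logarithms are natural, and $h(y)=-y\ln y-(1-y)\ln(1-y)$. Entropy is measured in units of Boltzmann's constant, and heat in units of the thermal energy.

### 3.1 The task

Let $(Y_j,D_j)$, $1\le j\le n$, be independent copies of a finite-valued target and observation. Fix a finite decision set and a finite loss $\ell\ge0$. The risk of decisions $\hat Y^n$ is $n^{-1}\sum_j\mathbb E\,\ell(Y_j,\hat Y_j)$. Write $\epsilon_0$ for the Bayes risk. For $\epsilon\ge\epsilon_0$, the indirect rate–distortion function is

$$
R(\epsilon)=\min\{I(D;\hat Y):\ Y\to D\to\hat Y,\ \mathbb E\,\ell(Y,\hat Y)\le\epsilon\}.
$$

We use the following facts [18, 19].

- $R$ is continuous and nonincreasing.
- Decisions with $Y^n\to D^n\to\hat Y^n$ and risk at most $\epsilon$ satisfy $I(D^n;\hat Y^n)\ge nR(\epsilon)$.
- For every $R'>R(\epsilon)$, there are deterministic block codes with at most $e^{nR'}$ messages whose risks have limit superior at most $\epsilon$.

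### 3.2 The memory

The state space is $\{0,1\}^N$. A *protocol* assigns to every single-bit flip a piecewise continuous rate in $[0,\Lambda]$. The rate may depend on time and on the whole configuration. An edge may be switched off in both directions. We measure time in units of $1/\Lambda$, so the cap is one and the duration is

$$T=\Lambda\tau .$$

Let $P_t$ be the law of the memory. For opposite probability fluxes $u,v$ on an edge, put $\sigma(u,v)=(u-v)\ln(u/v)$. This is zero if both fluxes vanish and infinite if exactly one does. The entropy production and heat are

$$
\Sigma=\int_0^T\sum_{\text{edges}}\sigma(u,v)\,dt,
\qquad
Q=\Sigma+H(P_0)-H(P_T).
\tag{2}
$$

If the rates obey local detailed balance with an energy $U_t$, then $Q=-\int_0^T\sum_xU_t(x)\dot P_t(x)\,dt$. Our lower bounds also allow nonconservative forces.

The integrated mobility used in [1] is at most $NT/2$ for every protocol. We impose no smaller budget.

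### 3.3 Cyclic classifiers

A *cyclic classifier* consists of a protocol for each value of $D^n$, a decoder from the final state $M_T$ to $\hat Y^n$, and a law for the initial state $M_0$. The state $M_0$ is independent of the new samples. After averaging over the data, $M_T$ must have the same law as $M_0$. A protocol may erase before it writes, but both steps are charged and must fit within the cycle.

For a classifier, $\Sigma$ and $Q$ denote the averages of (2) over the data. Since $H(M_0)=H(M_T)$,

$$
Q=\Sigma+I(D^n;M_T).
\tag{3}
$$

Fix $\rho>0$ and take $N=\lfloor\rho n\rfloor$. Consider all sequences of cyclic classifiers whose risks have limit superior at most $\epsilon$. We define $\Sigma^*(\epsilon)$ and $Q^*(\epsilon)$ as the infima of $\limsup\Sigma/n$ and $\limsup Q/n$ over these sequences.

Finally, define the one-bit quantities

$$
C(r)=\inf\{\Sigma:\ N=1,\ H(P_0)-H(P_T)\ge r\},
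\qquad
r_{\max}=\max_{0\le y\le1/2}\,[h(y)-h(ye^{-T})].
$$

The infimum runs over protocols and initial laws, with no cyclicity requirement. An empty infimum is $+\infty$.

## 4. The extremal one-bit protocol

### 4.1 An inequality on one edge

For $\xi\ge0$, let

$$\Psi(\xi)=\max_{F\ge0}\,(1-e^{-F})(\xi-F).$$

Write $\xi=w+\ln(1+w)$ with $w\ge0$. The maximizer is $F=\ln(1+w)$, and

$$
\Psi=\frac{w^2}{1+w},\qquad
\Psi'=\frac{w}{1+w},\qquad
\Psi''=\frac1{(1+w)(2+w)}.
\tag{4}
$$

Thus $\Psi$ is strictly convex, $\Psi'$ is concave, and both vanish at zero. For $b>0$, define

$$G_b(z)=z\,\Psi(bh'(z))\qquad(0<z\le1/2),$$

and extend it to $(0,1)$ by $G_b(z)=G_b(1-z)$.

**Lemma 1 (Edge inequality and concavity).**

(a) If $0<z<1$, $0\le u\le z$, and $0\le v\le1-z$, then
$$bh'(z)(u-v)-\sigma(u,v)\le G_b(z).$$

(b) The function $m_b=G_b'/h'$ decreases strictly from $b$ to $-b^2$ on $(0,1/2)$. In particular, $G_b(z)$ is a concave function of $h(z)$.

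*Proof.* (a) By symmetry, assume $z\le1/2$. The left side is nonpositive if $u\le v$ or $v=0$. Otherwise put $F=\ln(u/v)>0$. The left side then equals $u(1-e^{-F})(bh'(z)-F)$, which is at most $z\Psi(bh'(z))$.

(b) Put $x=h'(z)>0$. Since $h''(z)=-1/[z(1-z)]$,

$$
m_b(z)=\frac{\Psi(bx)}{x}-\frac{b}{1-z}\,\frac{\Psi'(bx)}{x}.
\tag{5}
$$

As $z$ increases, $x$ decreases. Strict convexity of $\Psi$ makes the first term decrease strictly. Concavity of $\Psi'$ makes $\Psi'(bx)/x$ increase, and $1/(1-z)$ increases too. The two limits follow from (4). ∎

### 4.2 The trajectory

Fix $\beta>0$, which will be the marginal cost of removing entropy. By Lemma 1(b), $G_\beta$ rises strictly from zero and then falls strictly to zero on $(0,1/2)$. Each level $K\in(0,\max G_\beta)$ is therefore reached at two points $y_1<y_0<1/2$. Put $\xi_i=\beta h'(y_i)$.

As $K$ increases, the interval $(\xi_0,\xi_1)$ shrinks continuously and strictly from $(0,\infty)$ to a point. Since $\int_0^\infty d\xi/\Psi=\infty$, exactly one $K$ satisfies

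$$\int_{\xi_0}^{\xi_1}\frac{d\xi}{\Psi(\xi)}=T.$$

The integral is jointly continuous in $(\beta,K)$ and strictly monotone in $K$. Hence $K,y_0,y_1$ depend continuously on $\beta$.

Define the trajectory by

$$\dot\xi=\Psi(\xi),\qquad \xi(0)=\xi_0,\qquad y(t)=K/\Psi(\xi(t)),$$

and let $w(t)$ and $F(t)$ correspond to $\xi(t)$ as in (4). Then $y$ decreases from $y_0$ to $y_1$, and

$$
\dot y=-y\Psi'(\xi)=-y(1-e^{-F})=-y+(1-y)e^{-\gamma},
\qquad \gamma:=F+h'(y).
\tag{6}
$$

This is the master equation of one bit with Metropolis rates $1$ and $e^{-\gamma(t)}$. The energy gap $\gamma$ is smooth, positive, and increasing.

The entropy reduction and entropy production of this protocol are

$$
r_\beta=h(y_0)-h(y_1),\qquad c_\beta=-\int_0^TF\dot y\,dt .
$$

Both are positive. Using $dt=(2+w)\,dw/w^2$ and $y\,dF=K\,dw/w^2$, the construction reduces to elementary equations for the endpoints $w_0<w_1$:

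$$
w_i+\ln(1+w_i)=\beta\ln\frac{1-y_i}{y_i},\qquad
\frac{y_iw_i^2}{1+w_i}=K,\qquad
\ln\frac{w_1}{w_0}+\frac2{w_0}-\frac2{w_1}=T,
\tag{7}
$$

$$
c_\beta=y_0\ln(1+w_0)-y_1\ln(1+w_1)+K\left(\frac1{w_0}-\frac1{w_1}\right).
\tag{8}
$$

The next lemma contains the two properties needed for many bits.

**Lemma 2.** Let $b(t)=\xi(t)/h'(y(t))$.

(a) $0<b(t)\le\beta$ for all $t$, and $b(0)=b(T)=\beta$.

(b) For every $t$, the function $z\mapsto\dot b(t)h(z)-G_{b(t)}(z)$ attains its minimum over $(0,1)$ at $z=y(t)$.

*Proof.* (a) Since $y\in[y_1,y_0]$,
$$y\Psi(\beta h'(y))=G_\beta(y)\ge K=y\Psi(\xi).$$
Thus $\xi\le\beta h'(y)$, with equality at both ends.

(b) Differentiating $\xi=bh'(y)$ and using (6) gives
$$\Psi(\xi)=\dot b\,h'(y)+\frac{b\Psi'(\xi)}{1-y}.$$
By (5), $\dot b=m_b(y)$. On $(0,1/2)$, the derivative of the function in question is therefore $h'(z)[m_b(y)-m_b(z)]$. By Lemma 1(b), this is negative for $z<y$ and positive for $z>y$. Symmetry covers $z\ge1/2$. ∎

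## 5. A sharp entropy bound for interacting bits

### 5.1 Interpolation through random subsets

**Proposition 3.** For every $N$, every initial law, every protocol, and every $\beta>0$,

$$
\Sigma-\beta\,[H(P_0)-H(P_T)]\ \ge\ N\,(c_\beta-\beta r_\beta).
\tag{9}
$$

*Proof.* *Step 1: regularization.* Assume $\Sigma<\infty$. The argument uses only two properties of the fluxes: they satisfy the continuity equation, and the flux out of $x$ along any edge is at most $P_t(x)$.

Both properties persist if we replace $P_t$ by $(1-\eta)P_t+\eta2^{-N}$ and multiply all fluxes by $1-\eta$. This multiplies $\Sigma$ by $1-\eta$, and we may let $\eta\downarrow0$ at the end. We can thus assume that $P_t$ is bounded away from zero. All entropies below are then Lipschitz in time, and the differential relations hold almost everywhere.

*Step 2: conditional fluxes.* Let $X\sim P_t$. Fix a bit $i$, a set $S$ of other bits, and a pattern $a\in\{0,1\}^S$. Put

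$$\pi=\mathbb P(X_S=a),\qquad z=\mathbb P(X_i=1\mid X_S=a).$$

Let $\pi u$ be the total flux of $1\to0$ flips of bit $i$ among configurations with $x_S=a$. Let $\pi v$ be the total reverse flux. The rate cap gives

$$u\le z,\qquad v\le1-z.$$

The function $\sigma$ is convex and homogeneous of degree one, hence subadditive. For each $S$, the entropy production rate on the edges of bit $i$ is therefore at least $\sum_a\pi\,\sigma(u,v)$.

Flips of bit $i$ contribute $-\sum_a\pi\,h'(z)(u-v)$ to the time derivative of $H(X_{S\cup\{i\}})$. They contribute nothing to the time derivative of $H(X_S)$.

*Step 3: the interpolating entropy.* Put $\theta(t)=b(t)/\beta$. By Lemma 2(a), this is a probability, and it equals one at both ends. Define

$$
\Phi(t)=\sum_{A\subseteq\{1,\dots,N\}}\theta^{|A|}(1-\theta)^{N-|A|}\,H(X_A).
$$

Then $\Phi(0)=H(P_0)$ and $\Phi(T)=H(P_T)$.

Write $\langle\cdot\rangle$ for the following operation: average over $a$ with weight $\pi$, average over a set $S$ containing each bit other than $i$ independently with probability $\theta$, and sum over $i$. In particular, $\langle1\rangle=N$.

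The partial derivative of $\Phi$ in $\theta$ is
$$\sum_i\mathbb E_S\big[H(X_{S\cup\{i\}})-H(X_S)\big]=\langle h(z)\rangle .$$
Bit $i$ belongs to $A$ with probability $\theta$, independently of the other bits. Step 2 therefore gives

$$
\dot\Phi=\dot\theta\,\langle h(z)\rangle-\theta\,\langle h'(z)(u-v)\rangle,
\qquad
\dot\Sigma\ge\langle\sigma(u,v)\rangle,
$$

where $\dot\Sigma$ is the entropy production rate.

*Step 4: comparison with one bit.* Lemmas 1(a) and 2(b) yield

$$
\begin{aligned}
\dot\Sigma+\beta\dot\Phi
&\ge\big\langle\dot b\,h(z)-b\,h'(z)(u-v)+\sigma(u,v)\big\rangle\\
&\ge\big\langle\dot b\,h(z)-G_b(z)\big\rangle\\
&\ge N\,[\dot b\,h(y)-G_b(y)].
\end{aligned}
$$

Along the extremal trajectory,
$$G_b(y)=y(1-e^{-F})(\xi-F)=-\dot y\,[bh'(y)-F].$$
The last bracket is thus $\frac{d}{dt}[b\,h(y)]-F\dot y$. Its integral is $-\beta r_\beta+c_\beta$, which proves (9). ∎

### 5.2 The cost function

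**Theorem 4 (Sharp many-body bound).** For every $N$, every initial law, and every single-flip protocol with rates at most $\Lambda$ and duration $\tau$,

$$
\Sigma\ \ge\ N\,C\!\left(\frac{H(P_0)-H(P_T)}{N}\right).
\tag{10}
$$

The function $C$ is convex and vanishes for $r\le0$. It is finite, continuous, and strictly increasing on $[0,r_{\max})$. It diverges as $r\uparrow r_{\max}$ and equals $+\infty$ for $r\ge r_{\max}$.

Every $r\in(0,r_{\max})$ equals $r_\beta$ for some $\beta$, and $C(r_\beta)=c_\beta$ is given by (7)–(8). At these values, $N$ independent copies of the protocol (6) attain equality in (10).

*Proof.* Proposition 3 with $N=1$ gives

$$
C(r)\ge c_\beta+\beta(r-r_\beta)\quad\text{for all }r,
\qquad C(r_\beta)=c_\beta .
\tag{11}
$$

We determine the range of $r_\beta$. By (6), $y_1>y_0e^{-T}$, so $0<r_\beta<r_{\max}$.

*Small $\beta$.* Setting $r=0$ in (11) gives $c_\beta\le\beta\ln2$. Also $F\ge|\dot y|$, so $c_\beta\ge(y_0-y_1)^2/T$. Hence $r_\beta\to0$ as $\beta\to0$.

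*Large $\beta$.* Fix $z_0\in(0,1/2]$ and a constant force $f>0$. The one-bit fluxes $u=z(t)$, $v=z(t)e^{-f}$ are admissible. They carry $z_0$ to $z_0e^{-(1-e^{-f})T}$ at cost at most $f$. Dividing (11) by $\beta$ gives

$$\liminf_{\beta\to\infty}r_\beta\ge h(z_0)-h\big(z_0e^{-(1-e^{-f})T}\big).$$

The supremum of the right side is $r_{\max}$. By continuity, $r_\beta$ takes every value in $(0,r_{\max})$.

*Divergence of $c_\beta$.* Suppose $w_0$ stayed bounded along a sequence $\beta\to\infty$. Since $\dot w=w^2/(2+w)\le w$, the force $F$ would be uniformly bounded on $[0,T]$. Then $y_1\ge y_0e^{-T'}$ for some fixed $T'<T$. This contradicts $r_\beta\to r_{\max}$, because $r_{\max}$ increases strictly with the duration. Thus $F(0)\to\infty$. The difference $y_0-y_1$ stays away from zero, so $c_\beta\ge F(0)(y_0-y_1)\to\infty$.

It follows that, for every real $r$,

$$C(r)=\max\Big\{0,\ \sup_{\beta>0}\,[c_\beta+\beta(r-r_\beta)]\Big\}.$$

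This representation and the limits above give the stated properties of $C$. Optimizing (9) over $\beta$ gives (10). For independent copies, entropy and entropy production both add, which gives equality. ∎

## 6. Overwriting an arbitrary memory state

The equality case of Theorem 4 starts from bits with the particular bias $y_0$. We now obtain the same performance from any initial state, while also recording a message.

**Theorem 5 (Writing without reset).** Fix $\beta>0$ and $0<r<r_\beta$. For all large $N$, there are a decoder for $L=\lceil e^{Nr}\rceil$ messages and one protocol for each message such that

$$
\mathbb P(\text{decoding error})=o(1),\qquad Q\le N(r_\beta+c_\beta)+o(N).
$$

Both estimates are uniform over messages and initial laws. Every active edge has Metropolis rates for a finite, time-dependent energy function.

*Proof.* Reserve $\lceil\log_2N\rceil$ groups of $g=\lceil\sqrt N\rceil$ bits as a *tag*. The remaining $N'=N-o(N)$ bits form the *main block*. Choose $\eta>0$ such that
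$$y_1+\eta<y_0,\qquad r<h(y_0)-h(y_1+\eta).$$
Let $V(a)$ be the size of a Hamming ball of radius $aN'$ in the main block. For fixed $a\in(0,1/2)$, we have $\ln V(a)=Nh(a)+o(N)$.

*Step 1: the codes.* There are sets $A_1,\dots,A_L\subseteq\{0,1\}^{N'}$ with the following properties.

- (i) Every $x$ lies within distance $y_0N'$ of every $A_m$.
- (ii) For every $x$, the list $\mathcal L(x)=\{m:\operatorname{dist}(x,A_m)\le(y_1+\eta)N'\}$ has fewer than $N$ elements.

To see this, put each point in each $A_m$ independently with probability $N^2/V(y_0)$. Property (i) fails with probability at most $2^NLe^{-N^2}$.

For fixed $x$, the events $m\in\mathcal L(x)$ are independent. Their probabilities sum to at most $LN^2V(y_1+\eta)/V(y_0)$, which is below one for large $N$. The probability that at least $N$ of them occur is then at most $1/N!$. Property (ii) thus fails with probability at most $2^N/N!$. Both failure probabilities tend to zero, so suitable sets exist.

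*Step 2: annealing toward the code.* To write $m$, set

$$
Z(x)=\max\{\operatorname{dist}(x,A_m),\lfloor y_1N'\rfloor\},
\qquad U_t(x)=\gamma(t)Z(x),
$$

with $\gamma$ from (6). Until time $T_N=T-N^{-1/4}$, freeze the tag and give each main-block flip the rate $\min\{1,e^{-\Delta U_t}\}$.

A flip changes $Z$ by at most one. If $Z>\lfloor y_1N'\rfloor$, the $Z$ flips toward a nearest codeword all lower $Z$, each at rate one. In every state, at most $N'-Z$ flips raise $Z$, each at rate $e^{-\gamma}$.

Consider $\varphi(Z,t)=(Z-N'y(t))_+^2$. It is nondecreasing in $Z$ and vanishes for $Z\le\lfloor y_1N'\rfloor$. The generator applied to $\varphi$ is therefore at most

$$
\begin{aligned}
&Z[\varphi(Z-1)-\varphi(Z)]+(N'-Z)e^{-\gamma}[\varphi(Z+1)-\varphi(Z)]\\
&\qquad\le\partial_Z\varphi\,[-Z+(N'-Z)e^{-\gamma}]+N'.
\end{aligned}
$$

By (6),
$$\partial_t\varphi=-\partial_Z\varphi\,[-N'y+(N'-N'y)e^{-\gamma}].$$
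The two right sides sum to $N'-2(1+e^{-\gamma})\varphi\le N$. Property (i) gives $\varphi=0$ at time zero. Hence, for every initial law,

$$
\mathbb E\,(Z_t-N'y(t))_+^2\le NT\qquad(0\le t\le T_N).
\tag{12}
$$

For large $N$ we have $y(T_N)\le y_1+\eta/2$. By Markov's inequality, the main block ends in a state $x$ with $m\in\mathcal L(x)$, except with probability $O(1/N)$.

*Step 3: the heat.* Integration by parts gives the heat of this stage as

$$
Q_1=\gamma(0)\,\mathbb EZ_0-\gamma(T_N)\,\mathbb EZ_{T_N}+\int_0^{T_N}\dot\gamma\,\mathbb EZ_t\,dt .
$$

We have $Z_0\le y_0N'$ and $Z_{T_N}\ge y_1N'-1$. By (12), $\mathbb EZ_t\le N'y(t)+\sqrt{NT}$. Since $\gamma>0$ and $\dot\gamma\ge0$,

$$
Q_1\le-N\int_0^T\gamma\dot y\,dt+o(N)=N(c_\beta+r_\beta)+o(N).
$$

The equality uses $\gamma=F+h'(y)$.

*Step 4: the tag.* For the remaining time $N^{-1/4}$, freeze the main block at its value $x$. Let $k$ be the position of $m$ in the sorted list $\mathcal L(x)$, counted from zero. Put $k=0$ if $m$ is absent. By (ii), $k$ has at most $\lceil\log_2N\rceil$ binary digits.

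Assign energy $\sqrt N$ to each tag group whose parity differs from the corresponding digit of $k$, and use Metropolis rates. Each parity is a two-state chain. It moves to the correct value at rate $g$ and leaves it at rate $ge^{-\sqrt N}$. Its final error probability is therefore at most $e^{-N^{1/4}}+e^{-\sqrt N}$. The energy is nonnegative and constant in time, so this stage releases heat at most $\sqrt N\lceil\log_2N\rceil=o(N)$.

The decoder reads $k$ from the parities and returns that entry of $\mathcal L(x)$, or an arbitrary message if there is no such entry. A union bound completes the proof. ∎

## 7. The exact cost of classification

**Theorem 6 (Finite-time thermodynamic coding theorem).** Consider any task and memory as in Section 3, with $\rho,\Lambda,\tau>0$ and $\epsilon\ge\epsilon_0$. Every cyclic classifier with $n$ samples, $N$ bits, and risk at most $\epsilon$ satisfies

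$$
\Sigma\ge N\,C\!\left(\frac{nR(\epsilon)}{N}\right),
\qquad Q\ge nR(\epsilon)+\Sigma .
\tag{13}
$$

These bounds are asymptotically exact:

$$
\boxed{\ \Sigma^*(\epsilon)=\rho\,C\big(R(\epsilon)/\rho\big),
\qquad
Q^*(\epsilon)=R(\epsilon)+\rho\,C\big(R(\epsilon)/\rho\big).\ }
$$

Both costs are finite if and only if $R(\epsilon)<\rho\,r_{\max}$.

*Proof.* Apply Theorem 4 for each value of $D^n$ and average. Convexity of $C$ and cyclicity give

$$
\Sigma\ge N\,C\!\left(\frac{H(M_0)-H(M_T\mid D^n)}{N}\right)
=N\,C\!\left(\frac{I(D^n;M_T)}{N}\right).
\tag{14}
$$

By data processing, $I(D^n;M_T)\ge nR(\epsilon)$. With (3), this proves (13). The asymptotic lower bounds follow from continuity of $R$ and the properties of $C$. They are infinite when $R(\epsilon)\ge\rho r_{\max}$.

Now suppose $R(\epsilon)<\rho r_{\max}$. Choose $R'$, $r$, and $\beta$ with
$$R(\epsilon)<R'<\rho r<\rho r_\beta .$$
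Encode the data with a source code of rate $R'$, and write its message using Theorem 5. Averaged over the data, one cycle is a Markov kernel on a finite set. Take a stationary law of this kernel as the law of $M_0$. The resulting classifier is exactly cyclic.

Theorem 5 applies to this initial law, as it does to every other. The loss is bounded, so decoding errors add $o(1)$ to the risk, and
$$\limsup Q/n\le\rho\,[r_\beta+C(r_\beta)].$$
Applying the second inequality of (13) at the actual risk gives
$$\limsup\Sigma/n\le\rho\,[r_\beta+C(r_\beta)]-R(\epsilon).$$
Let $r_\beta\downarrow R(\epsilon)/\rho$. ∎

**Example.** Observe a uniform binary target once through a symmetric channel with crossover probability $\nu<1/2$. Under Hamming loss,
$$R(\epsilon)=\ln2-h\!\left(\frac{\epsilon-\nu}{1-2\nu}\right)\qquad(\nu\le\epsilon\le1/2).$$
At $\Lambda\tau=\ln2$, the maximum defining $r_{\max}$ occurs at $y=1-1/\sqrt2$, and
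$$r_{\max}=\ln\frac{1+\sqrt2}{2}\approx0.188.$$
Since $4r_{\max}>\ln2$, four bits per sample suffice to approach the Bayes error at bounded cost per sample. In the one-bit model of [1], the error stays a fixed distance above the Bayes error at any given $\Lambda\tau$.

## 8. When information is enough

Replace the risk constraint by $\liminf I(Y^n;M_T)/n\ge\iota$, and call the resulting optimal entropy production per sample $\Sigma^*_{\rm info}(\iota)$. For $0\le\iota\le I(Y;D)$, the information-bottleneck function is

$$B(\iota)=\min\{I(D;W):\ Y\to D\to W,\ I(Y;W)\ge\iota\}.$$

We use the following facts [20, 21].

- $B$ is convex, continuous, and nondecreasing.
- If $Y^n\to D^n\to W$, then $I(D^n;W)\ge nB\big(I(Y^n;W)/n\big)$.
- At every rate above $B(\iota)$, there are deterministic block codes whose messages $W$ satisfy $\liminf I(Y^n;W)/n\ge\iota$.

**Theorem 7 (Accuracy versus information).** For every task in Section 3 and $0\le\iota\le I(Y;D)$,

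$$\Sigma^*_{\rm info}(\iota)=\rho\,C\big(B(\iota)/\rho\big).$$

Suppose further that $Y$ is uniform and binary, the loss is Hamming, $\epsilon_0<1/2$, and $R(\epsilon_0)<\rho r_{\max}$. Put
$$s_d=2\,\mathbb P(Y=1\mid D=d)-1,\qquad\iota(\epsilon)=\ln2-h(\epsilon).$$

(a) If $|s_D|$ is almost surely constant, then $\Sigma^*_{\rm info}(\iota(\epsilon))=\Sigma^*(\epsilon)$ for all $\epsilon\in[\epsilon_0,1/2]$.

(b) Otherwise, $\Sigma^*_{\rm info}(\iota(\epsilon))<\Sigma^*(\epsilon)$ on a nonempty interval $[\epsilon_0,\epsilon_1)$.

*Proof.* The lower bound on $\Sigma^*_{\rm info}$ follows from (14) and the second fact above. For the upper bound, repeat the construction of Theorem 6 with a bottleneck code. Fano's inequality gives $H(W\mid M_T)=o(n)$, so the memory retains the target information of the message up to $o(n)$. Equation (3) and the second fact then turn the heat bound into the claimed entropy production.

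For the binary claims, Fano's inequality gives

$$B(\iota(\epsilon))\le R(\epsilon).\tag{15}$$

Since $C$ is finite and strictly increasing on the relevant range, it remains to decide when (15) is an equality.

(a) Let $\tilde Y$ be the Bayes decision. It is uniform, and its error indicator is independent of $D$ and has mean $\epsilon_0$. Put $\delta=(\epsilon-\epsilon_0)/(1-2\epsilon_0)$.

Take any $W$ with $Y\to D\to W$, and write $H(\tilde Y\mid W)=h(a)$ with $a\le1/2$. Mrs. Gerber's lemma [22] states that
$$H(Y\mid W)\ge h\big(\epsilon_0+(1-2\epsilon_0)a\big).$$
Thus $I(Y;W)\ge\iota(\epsilon)$ forces $a\le\delta$, and so $I(D;W)\ge\ln2-h(\delta)$. Flipping $\tilde Y$ with probability $\delta$ achieves error $\epsilon$ at exactly this rate. Equality therefore holds in (15).

(b) Here $\epsilon_0>0$, and strict concavity gives
$$H(Y\mid D)=\mathbb E\,h\big((1-|s_D|)/2\big)<h(\epsilon_0).$$
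So $\iota(\epsilon_0)$ lies in the interior of the domain of the convex function $B$. It follows that $B(\iota(\epsilon))$ is Lipschitz near $\epsilon_0$.

Take a kernel attaining $R(\epsilon_0)$. It is deterministic wherever $s_d\ne0$. Both of its outputs have positive probability, because $s_D$ takes both signs. Flip its output with a small probability $\delta$. The output entropy changes by $O(\delta)$, while its conditional entropy given $D$ rises by at least $\mathbb P(s_D\ne0)h(\delta)$. Hence

$$
R\big(\epsilon_0+(1-2\epsilon_0)\delta\big)\le R(\epsilon_0)-\mathbb P(s_D\ne0)\,h(\delta)+O(\delta).
$$

Because $h(\delta)/\delta\to\infty$, equality in (15) at $\epsilon_0$ would violate (15) just above $\epsilon_0$. The inequality is therefore strict at $\epsilon_0$, and by continuity on an interval. ∎

For one observation through a binary symmetric channel, the gap found in [1] is thus absent in cyclic block operation. For two conditionally independent noisy observations, ties have posterior score zero, and a gap persists near the Bayes error.

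## 9. The cost of forbidding interactions

Call a classifier *noninteracting* if the rates of each bit depend only on that bit, on time, and on the data block. Arbitrary block codes are still allowed. Put
$$\kappa=\max_{0<z\le1/2}z\,h'(z)^2\approx0.483.$$

**Proposition 8 (Unbounded collective advantage).** Fix $T$, a task, and a risk $\epsilon$ with $R=R(\epsilon)>0$. As $\rho\to\infty$,

$$\Sigma^*(\epsilon)=(1+o(1))\,\frac{R^2}{\kappa T\rho}.$$

For $\rho\ge R/\ln2$, every sequence of noninteracting cyclic classifiers with limiting risk at most $\epsilon$ satisfies

$$\liminf\frac{\Sigma}{n}\ge\frac{R}{12(1+T)\ln(2\rho/R)}.$$

*Proof.* We have $\Psi(\xi)\le\xi^2/4$. By Lemma 1(a), a one-bit protocol that removes entropy $r$ therefore satisfies $br-\Sigma\le\kappa Tb^2/4$ for every $b>0$. This gives $C(r)\ge r^2/(\kappa T)$.

Conversely, start at a maximizer $z_*$ for $\kappa$ and apply a small constant force $f$. The entropy removed is $z_*h'(z_*)fT(1+o(1))$, and the cost is $z_*f^2T(1+o(1))$. Hence $C(r)\sim r^2/(\kappa T)$ as $r\downarrow0$. Theorem 6 gives the first claim.

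Now take a noninteracting classifier. Given the data, its evolution is a product kernel. Such a kernel cannot increase the relative entropy between a law and the product of its marginals. Together with cyclicity, this gives

$$I(D^n;M_T)\le\sum_iI_i,\qquad I_i:=I(D^n;M_{T,i}).$$

Subadditivity of $\sigma$ gives $\Sigma\ge\sum_i\Sigma_i$, where $\Sigma_i$ is the mean entropy production of the $i$th marginal.

Fix a bit with $I_i>0$, and label its states so that $z=\mathbb P(M_{0,i}=1)\le1/2$. For a given data block, write its final probability as $z+\Delta$. Put $j=|u-v|$ and $J=\int j\,dt\ge|\Delta|$. The downward flux is at most $z+J$, so
$$\sigma(u,v)\ge\frac{j^2}{\max(u,v)}\ge\frac{j^2}{z+J+j}.$$
By Cauchy–Schwarz, the time integral is at least $J^2/[(1+T)(z+J)]$. This expression increases in $J$, and therefore

$$
\Sigma_i\ge\frac1{1+T}\,\mathbb E\,\frac{\Delta^2}{z+|\Delta|}.
\tag{16}
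$$

Cyclicity gives $\mathbb E\Delta=0$. Thus $I_i=\mathbb E\,\mathrm{kl}(z+\Delta\,\|\,z)$, where $\mathrm{kl}$ is the binary relative entropy. If $|\Delta|\le z$, the chi-squared bound gives $\mathrm{kl}\le2\Delta^2/z$. If $\Delta>z$, convexity on $[z,1]$ gives $\mathrm{kl}\le2\Delta\ln(1/z)$. In both cases,

$$\mathrm{kl}(z+\Delta\,\|\,z)\le6\ln(1/z)\,\frac{\Delta^2}{z+|\Delta|}.$$

Also $I_i\le h(z)\le2\sqrt z$, so $\ln(1/z)\le2\ln(2/I_i)$. Combining these estimates with (16) gives

$$\Sigma_i\ge\frac{I_i}{12(1+T)\ln(2/I_i)}.$$

The function $x/\ln(2/x)$, extended by zero at the origin, is convex and increasing on $[0,\ln2]$. Jensen's inequality and $\liminf\sum_iI_i/N\ge R/\rho$ finish the proof. ∎

## 10. Discussion

### 10.1 Why the lower bound is exact

At any instant, a bit has a conditional bias given the other bits. An instantaneous estimate must allow that bias to sit at its most efficient value throughout the protocol. A single bit cannot do so, since removing entropy moves its bias. The difficulty is to exclude correlations that continually restore the efficient value.

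The term $\dot\theta\langle h(z)\rangle$ in Proposition 3 does this. It puts a time-dependent price on conditional entropy, and Lemma 2 shows that the best response to that price is the one-bit trajectory.

### 10.2 What interactions provide

Theorem 4 and Proposition 8 concern different constraints. Independent bits remove entropy optimally if they start with the right bias toward their target. In a cycle, the old state is independent of the new message, so that bias is unavailable. The energy landscape of Theorem 5 supplies it by drawing the memory toward whichever codeword is nearest.

### 10.3 Heat and work

The energies in our construction can be switched on from a flat landscape and switched off at the end of each cycle. The mean work then equals the heat. Equation (1) divides this work into a Landauer term $R(\epsilon)$ and a kinetic term. The task enters both only through $R(\epsilon)$, which measures information about the observations. Theorem 7 shows that information about the target can give a strictly smaller cost.

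## 11. Limitations

The results assume independent, identically distributed samples, finite alphabets, binary memory cells, and single-bit transitions. They do not cover simultaneous flips of several bits, a binding mobility budget, or a freely supplied reset. In particular, they do not compute the finite-cap optimum of the one-bit problem in [1].

The lower bound holds at every block length, but attainability is asymptotic. The optimal protocols use many-body energies with no imposed bound on their range, switchable edges, and codes for which we give no efficient algorithm. Data acquisition, the controller, retention between cycles, and decoding are not charged.

## 12. Conclusion

For a cyclic memory with capped single-bit rates and otherwise unrestricted control, the asymptotic entropy production and heat of classification are determined by the indirect rate–distortion function and one explicit one-bit cost. The formula holds at every driving speed. Its converse is a sharp bound on entropy reduction by interacting bits, and its optimal protocols overwrite the previous record without a reset.
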